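\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\wind}{wind}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\numberwithin{equation}{section}
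\setlist[enumerate,1]{label=\textnormal{(\alph*)}}

\title{A note on the possible dependence of exit distributions on initial data in first-order optimal-exit mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games in which agents try to reach a target set quickly, under a speed limit set by the crowd. Mazanti proved that the set of equilibrium exit distributions is upper semicontinuous in the initial distribution. We determine exactly what else follows from his assumptions in two situations. Along a path of initial distributions, with finitely many exits, a compact set is the graph of the exit distributions of some game if and only if it carries an integer winding number. With three exits, this is strictly stronger than containing a connected branch. For a real-valued statistic of the exit distribution, over any compact metric space of parameters, the exact condition is an intermediate value property. Up to an affine change of scale, every bounded map with this property occurs in one fixed game when only a smooth initial density is varied. That game is a sufficiently long corridor with a cutoff at its two exits. Its speed law can be any smooth positive function with negative derivative, and its kernel any smooth, even, bell-shaped function with compact support. In particular, the exit distribution in this corridor obeys no modulus of continuity in any $\cC^n$ norm, even along families with unique equilibria.

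\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 55M20.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, congestion, dependence on initial data, instability.
\end{abstract}

\section{Introduction}

Mean field games were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC} to describe strategic interactions in large populations. Their equilibria are often obtained by compactness and a fixed-point theorem. Such arguments say little about how the predictions of a model react to a change in its data.

In an \emph{optimal-exit} game, each agent plays until reaching a target set $\Gamma$ in a space $X$. The model studied here was introduced for crowd motion by Mazanti and Santambrogio \cite{MS} and developed in \cite{DM,SM,M}. An agent minimizes travel time plus an exit cost, subject to $|\dot\gamma|(t)\le K(m_t,\gamma(t))$, where $m_t$ is the distribution of the crowd. The motivating example is
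\begin{equation}\label{eq:K}
K(m,x)=\kappa\left(\int_X\chi(x-y)\,\eta_X(y)\dd m(y)\right),
\end{equation}
with a decreasing speed law $\kappa$, a kernel $\chi$, and a cutoff $\eta_X$ that discounts the agents who have left.

Mazanti \cite{M} proved, in a general metric setting, that equilibria exist and that each has a limit distribution on $\Gamma$, which we call its exit distribution. He also showed that the set $\Lim(m_0)$ of exit distributions is upper semicontinuous in the initial distribution $m_0$. Lower semicontinuity fails, as he observed with a Dirac mass placed halfway between two exits. That example has singular data and no interaction, and it leaves two questions. Is upper semicontinuity the only restriction on $\Lim$? And does a quantitative estimate hold for the law \eqref{eq:K} when the data are smooth and the equilibrium is unique?

Both answers are negative, and in two situations we identify all the restrictions. The first is that of a continuous path $(m^p)_{p\in[0,1]}$ of initial distributions. Under the assumptions of \cite{M}, the graph of $p\mapsto\Lim(m^p)$ always carries a \emph{winding number}: the turns of circle-valued functions can be counted along it as if it were a curve from $p=0$ to $p=1$ (Theorem~\ref{thm:wind}). Conversely, with finitely many exits, every compact set with this property is such a graph, for a suitably designed $K$ on a finite network (Theorem~\ref{thm:paths}). With three exits, the condition excludes some compact connected graphs (Proposition~\ref{prop:solenoid}).

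The second situation is that of a continuous real-valued statistic of the exit distribution, with $p$ ranging over any compact metric space. The exact restriction is then that the graph separate the points far below it from those far above it. Here the game need not be designed. Take any smooth positive $\kappa$ with negative derivative and any smooth, even, bell-shaped $\chi$ with compact support, and consider \eqref{eq:K} on a long enough segment with an exit and a cutoff at each end. Every bounded separating map, rescaled to a small interval around $\frac12$, describes the fraction of the crowd leaving on the left for some family of smooth initial densities (Theorem~\ref{thm:corridor}). The family is Lipschitz continuous in every $\cC^n$ norm. In particular, after the same rescaling, every continuous function is the response of a \emph{unique} equilibrium to such a family (Corollary~\ref{cor:unstable}).

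Section~\ref{sec:notation} defines the two topological conditions. Section~\ref{sec:model} presents the model, the results of \cite{M} that we use, and related work. Section~\ref{sec:prelim} contains two topological lemmas and the analysis of the corridor. The main results are stated and proved in Section~\ref{sec:main}.

\section{Notation and definitions}\label{sec:notation}

For a Polish space $X$, the set $\cP(X)$ of Borel probability measures carries the weak topology. The space $\cC_X$ of continuous curves $\R_+\to X$ carries the topology of locally uniform convergence. We write $e_t(\gamma)=\gamma(t)$, and $e_\infty(\gamma)=\lim_{t\to\infty}\gamma(t)$ when this limit exists. Pushforwards are denoted by $\#$ and set-valued maps by $\rightrightarrows$.

\begin{definition}
Let $Y$ be a metrizable space, let $S\subset[0,1]\times Y$ be compact, and put $S_\partial=S\cap(\{0,1\}\times Y)$. Let $\cA(S)$ be the additive group of continuous maps $S\to\R/\Z$ vanishing on $S_\partial$. It contains the map $\mathbf p\colon(p,y)\mapsto p\bmod1$. A \emph{winding number} on $S$ is a group homomorphism $\wind\colon\cA(S)\to\Z$ such that $\wind(\mathbf p)=1$.
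\end{definition}

If $S$ contains a path from $\{0\}\times Y$ to $\{1\}\times Y$, counting turns along this path gives a winding number.

\begin{remark}\label{rem:wind}
Let $\cA_0(S)$ consist of the maps $u\bmod1$, where $u\colon S\to\R$ is continuous and vanishes on $S_\partial$. This group is divisible, so every winding number vanishes on it.

Consequently, if $S$ carries a winding number, no continuous $u\colon S\to\{0,1\}$ agrees with $p$ on $S_\partial$, since otherwise $\mathbf p=(p-u)\bmod1\in\cA_0(S)$. As $S$ is compact, it then contains a \emph{connected branch}, that is, a connected subset projecting onto $[0,1]$.

Winding numbers pass to images: if $f\colon S\to S'$ is continuous and preserves $p$, then $\phi\mapsto\wind(\phi\circ f)$ is a winding number on $S'$.
\end{remark}

\begin{definition}
Let $P$ be a metrizable space. A map $\Sigma\colon P\rightrightarrows\R$ is \emph{separating} if the complement of its graph in $P\times\R$ is the union of disjoint open sets $U_-$ and $U_+$ such that, for each $p$, one has $(p,\pm y)\in U_\pm$ for all large $y$.
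\end{definition}

Continuous single-valued functions are separating. A map on $[0,1]$ that equals $\{0\}$ for $p<\frac12$ and $\{1\}$ for $p>\frac12$ can be separating only if its value at $\frac12$ contains $[0,1]$.

We will use the scalar comparison principle in the following form. Let $k(t,y)$ be continuous and uniformly Lipschitz in $y$, let $y$ be Lipschitz with $\dot y\le k(t,y)$ almost everywhere, and let $\dot z=k(t,z)$. Then each of the inequalities $y\le z$ and $y<z$, once true, remains true.

\section{The model}\label{sec:model}

\subsection{Description of the model}

A \emph{game} consists of a metric space $(X,\mathbf d)$, a target $\Gamma\subset X$, a speed limit $K\colon\cP(X)\times X\to\R_+$, and an exit cost $g\colon\Gamma\to\R_+$. For $Q\in\cP(\cC_X)$, put $k_Q(t,x)=K({e_t}_\#Q,x)$. A Lipschitz curve $\gamma$ is \emph{admissible} if its metric derivative satisfies $|\dot\gamma|(t)\le k_Q(t,\gamma(t))$ almost everywhere. Its cost is $\tau+g(\gamma(\tau))$, where $\tau$ is the first time at which it meets $\Gamma$, and is $+\infty$ if there is no such time. The set $\Opt(Q)$ consists of the admissible curves that reach $\Gamma$, stay still from then on, and have minimal cost among admissible curves with the same starting point. The sets of \emph{equilibria} and of \emph{exit distributions} for $m\in\cP(X)$ are
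\begin{align*}
\Eq(m)&=\{Q\in\cP(\cC_X)\mid {e_0}_\#Q=m,\ Q(\Opt(Q))=1\},\\
\Lim(m)&=\{{e_\infty}_\#Q\mid Q\in\Eq(m)\}\subset\cP(\Gamma).
\end{align*}

For $L>1$, the \emph{corridor game} is given by $X=[-L,L]$, $\Gamma=\{-L,L\}$, $g=0$, and
\begin{equation}\label{eq:corridor}
K(m,x)=\kappa\left(\int_Xa(x,y)\dd m(y)\right),\qquad a(x,y)=\chi(x-y)\,\eta(L-|y|).
\end{equation}
In this game, $\Lim(m)$ is described by the set $\Theta(m)=\{\nu(\{-L\})\mid\nu\in\Lim(m)\}$ of equilibrium fractions leaving on the left.

\subsection{Main assumptions and their consequences}

For general games we use the assumptions of \cite{M}, grouped as follows.
\begin{enumerate}[label=(H\arabic*)]
\item Closed balls of $X$ are compact, and there is $D>0$ such that any $x,y\in X$ are joined by a curve of length at most $D\,\mathbf d(x,y)$.
\item $K$ is continuous, takes values in an interval $[K_{\min},K_{\max}]\subset(0,\infty)$, and is Lipschitz in $x$ on each ball, uniformly in the measure.
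\item $\Gamma$ is nonempty and closed, and $g$ has Lipschitz constant less than $1/K_{\max}$.
\end{enumerate}
For the corridor game we assume the following, which implies (H1)--(H3).
\begin{enumerate}[label=(H\arabic*),start=4]
\item $\chi\in\cC^\infty(\R,\R_+)$ is even, nonincreasing on $\R_+$, supported in $[-1,1]$, and not identically zero.
\item $\kappa\in\cC^\infty(\R,(0,\infty))$ satisfies $\kappa'<0$ on $[0,\chi(0)]$.
\item $\eta\in\cC^\infty(\R,[0,1])$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
\end{enumerate}
Only the values of $\kappa$ on $[0,\chi(0)]$ affect the game, so we may assume that $\kappa$ is constant near $-\infty$ and near $+\infty$.

The next statement collects \cite[Propositions~4.2 and~4.14, Corollaries~4.17 and~5.12, Theorem~5.7, and Lemma~5.11]{M}.

\begin{proposition}[Mazanti]\label{prop:M}
Assume \textup{(H1)--(H3)} and fix $\mathbf 0\in X$.
\begin{enumerate}
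\item For each $R>0$, there is a compact set $\mathcal K_R\subset\cC_X$ that contains, for every $Q$, all curves of $\Opt(Q)$ starting in $\overline B(\mathbf0,R)$.
\item The map $\Opt$ has closed graph. For every $Q$, there is a Borel map $x\mapsto\gamma_x\in\Opt(Q)$ with $\gamma_x(0)=x$.
\item The maps $\Eq$ and $\Lim$ are upper semicontinuous with nonempty compact values, and $Q\mapsto{e_\infty}_\#Q$ is continuous on $\bigcup_m\Eq(m)$.
\end{enumerate}
\end{proposition}

\subsection{Comparison to other works}

The closest work is \cite[Section~5.3]{M}, whose conclusions are Proposition~\ref{prop:M}(c) and the example recalled in the introduction. We know of no finer result on the dependence on $m_0$ for this model. The game on a segment is among the examples of \cite[Section~7.1]{MS}. Describing the motion in a corridor by a turning point is standard for Hughes' model, in which agents do not anticipate. Stability for that model with linear or affine costs is studied in \cite{ARS,AFRS}.

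For other first-order mean field games, Bressan and Nguyen \cite{BN} study generic properties and construct open sets of games with one or with several solutions. In \cite{NST,Gr}, as in Granovetter's threshold model \cite{Gra}, equilibria solve a scalar equation that involves the distribution of the agents. Multiplicity then arises because an action becomes more attractive when more agents take it. Our corridor construction follows this principle. It requires two further steps: obtaining such an attraction from a law under which agents only slow each other down, and accounting for the nonlocal dependence of the scalar equation on the density being constructed.

Connected branches of fixed points go back to Browder \cite{Br}; see also \cite{SS}. The idea that a parametrized fixed-point set carries a homology class is classical too \cite{Do}, and related spanning properties are used in game theory \cite{SST}. Lemma~\ref{lem:fix} is a version of this idea, proved with Cellina's approximation \cite{Ce}. Which sets are fixed-point sets of homotopies was studied by Schirmer \cite{Sc}. Realization theorems for equilibria are known for exchange economies \cite{MC} and finite games \cite{Le}, where preferences or payoffs are designed for the purpose. Theorem~\ref{thm:paths} is of that kind. In Theorem~\ref{thm:corridor}, the space, the costs, and the interaction are all fixed before the map to be realized is chosen.

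\section{Preliminary results}\label{sec:prelim}

\subsection{Properties of winding numbers}

We first show that parametrized fixed-point sets carry winding numbers.

\begin{lemma}\label{lem:fix}
Let $\mathfrak Q\subset\ell^2$ be nonempty, compact, and convex. Let $\cB\colon[0,1]\times\mathfrak Q\rightrightarrows\mathfrak Q$ have closed graph and nonempty convex values. Then the compact set $\cE=\{(p,x)\mid x\in\cB(p,x)\}$ carries a winding number.
\end{lemma}

\begin{proof}
Extend $\cB$ to $[0,1]\times\ell^2$ using the nearest-point projection onto $\mathfrak Q$. The extension is upper semicontinuous and defines the same set $\cE$. For $\delta>0$, let $\cB_\delta(z)$ be the open $\delta$-neighborhood of the convex hull of $\bigcup_{|z'-z|<\delta}\cB(z')$. For every neighborhood $U$ of $\cE$ and all small $\delta$,
\begin{equation}\label{eq:local}
x\in\cB_\delta(p,x)\quad\Longrightarrow\quad(p,x)\in U.
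\end{equation}
Indeed, if $x_i\in\cB_{\delta_i}(p_i,x_i)$ and $\delta_i\to0$, a subsequence of $(p_i,x_i)$ converges by compactness of $\mathfrak Q$. Its limit lies in $\cE$, because $\cB$ is upper semicontinuous with closed convex values.

Call a smooth map $F$ on $[0,1]\times\ell^2$ a \emph{$\delta$-approximation} if it takes values in a coordinate subspace $\R^n\subset\ell^2$ and $F(z)\in\cB_\delta(z)$ for all $z$. To construct one, choose $n$ so that the projection $\Pi_n$ onto $\R^n$ moves points of $\mathfrak Q$ by less than $\delta$. Then take $F=\sum_i\lambda_i\Pi_nb_i$, where $(\lambda_i)$ is a smooth partition of unity subordinate to balls $B(z_i,\delta)$ and $b_i\in\cB(z_i)$.

Call $F$ \emph{regular} if $0$ is a regular value of $\Psi(p,x)=x-F(p,x)$ on $[0,1]\times\R^n$ and on its boundary. By Sard's theorem, adding a suitable small constant to a $\frac\delta2$-approximation gives a regular $\delta$-approximation. The set $M_F=\Psi^{-1}(0)$ is then a compact one-dimensional manifold with boundary in $\{0,1\}\times\R^n$. Orient it by the tangent vectors $v$ for which the matrix with first row $v$ and remaining rows $D\Psi$ has positive determinant. This oriented manifold is unchanged when $n$ is increased.

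Let $\phi\in\cA(\cE)$. By Tietze's theorem, it extends continuously to an open neighborhood $U$ of $\cE$, with $\phi=0$ wherever $p\in\{0,1\}$. Take $\delta$ as in \eqref{eq:local} and a regular $\delta$-approximation $F$. Let $J(F,\phi)$ be the sum of the increments of real lifts of $\phi$ along the components of $M_F$. It is an integer, since each component is a circle or an arc at whose ends $\phi$ vanishes.

This integer does not depend on $F$. Indeed, let $F_0,F_1$ be two choices, with a common $n$. Their convex combinations are $\delta$-approximations, so the zeros $(t,p,x)$ of $x-(1-t)F_0-tF_1$ form a compact subset of $[0,1]\times U$. After a small perturbation fixed at $t=0,1$, they form a compact oriented surface with corners in $[0,1]\times U$, as in \cite[\S7]{Mi}. Its boundary consists of $M_{F_1}$, of $M_{F_0}$ reversed, and of curves on which $p\in\{0,1\}$. The total increment of $\phi$ along the boundary of this surface is zero, whence $J(F_0,\phi)=J(F_1,\phi)$.

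Two extensions of $\phi$ differ, near $\cE$, by a small real-valued function vanishing where $p\in\{0,1\}$. They therefore give the same integer for small $\delta$, and we call it $\wind(\phi)$. It is additive in $\phi$. Finally, $J(F,\mathbf p)$ is the signed number of points of $M_F$ with $p=1$. This is the Brouwer degree of $x\mapsto x-F(1,x)$, which is $1$ because $F$ is bounded.
\end{proof}

The converse uses standard algebraic topology, for which we refer to \cite{Sp}.

\begin{lemma}\label{lem:field}
Let $N\ge2$, $Y=[0,1]\times\R^N$, and $C=[0,1]\times\overline B(0,1)$. If a compact set $S\subset C$ carries a winding number, there is a continuous $h\colon Y\to\R^N$ such that $h^{-1}(0)=S$ and $x\cdot h(p,x)>0$ for $|x|\ge2$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:wind}, $S_\partial$ is nonempty. The one-point compactification of $(0,1)\times\R^N$ is an $(N+1)$-sphere, which contains $S/S_\partial$ as the compact set $(S\setminus S_\partial)\cup\{\infty\}$. The complement of this set is the interior of the manifold with boundary $Y\setminus S$, and hence is homotopy equivalent to $Y\setminus S$. The first \v Cech cohomology group of a compact space is the group of homotopy classes of its maps to the circle. Alexander duality thus gives
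\[
\cA(S)/\cA_0(S)\cong\check H^1(S/S_\partial;\Z)\cong H_{N-1}(Y\setminus S;\Z).
\]
The same holds for $C$, compatibly with the inclusion $S\subset C$. For $C$, the group on the left is infinite cyclic with generator $\mathbf p$, and the group on the right is generated by the sphere $\Omega=\{\frac12\}\times\partial B(0,2)$. Hence $\mathbf p$ corresponds to $\pm[\Omega]$ for $S$ too. The winding number therefore gives a homomorphism $H_{N-1}(Y\setminus S;\Z)\to\Z$ with value $1$ on $[\Omega]$. By the universal coefficient theorem, it is induced by a class in $H^{N-1}(Y\setminus S;\Z)$, that is, by a map from $Y\setminus S$ to an Eilenberg--MacLane space of type $(\Z,N-1)$.

Such a space is obtained from $\mathbb S^{N-1}$ by attaching cells of dimension at least $N+1$. An open subset of $\R^{N+1}$ has the homotopy type of a complex of dimension at most $N$ \cite{Wh}. Cellular approximation therefore yields a map $u\colon Y\setminus S\to\mathbb S^{N-1}$ of degree $1$ on $\Omega$. By Hopf's theorem, $u$ is homotopic to $x/|x|$ on $\{|x|\ge2\}$, and by homotopy extension we may assume that it equals $x/|x|$ there. Put $h=\operatorname{dist}(\cdot,S)\,u$ outside $S$ and $h=0$ on $S$.
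\end{proof}

\subsection{Properties of the corridor game}\label{sec:corridor}

Throughout this subsection, (H4)--(H6) hold and $X=[-L,L]$. Let $\cM$ be the set of pairs $\mu=(\mu_-,\mu_+)$ of finite nonnegative measures on $X$, representing the agents sent to the left and to the right. Let $\cM_1$ be the subset of pairs of total mass $1$. For $j\ge1$, we regard $\cM$ as a subset of the Banach space $E_j=\cC^j(X)^*\times\cC^j(X)^*$. By the Arzel\`a--Ascoli theorem, the norm of $E_j$ induces the weak topology on the convex set $\cM_1$, which is therefore compact in $E_j$. The map $x\mapsto\delta_x\in\cC^j(X)^*$ is Lipschitz and of class $\cC^{j-1}$.

When all agents move at full speed, their positions $\Phi_\pm(t,x)\in\R$ solve
\begin{equation}\label{eq:flow}
\begin{gathered}
\partial_t\Phi_\pm(t,x)=\pm k(t,\Phi_\pm(t,x)),\qquad\Phi_\pm(0,x)=x\in X,\\
k(t,z)=\kappa\bigl(\langle\mu_-,a(z,\Phi_-(t,\cdot))\rangle+\langle\mu_+,a(z,\Phi_+(t,\cdot))\rangle\bigr).
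\end{gathered}
\end{equation}
We let agents continue past the exits. This does not change $k$, since $a(z,y)=0$ for $|y|\ge L$. For $\mu\in\cM$, system \eqref{eq:flow} is a globally Lipschitz differential equation in $\cC^0(X)^2$, so it has a unique solution.

Let $T_\pm(\mu,x)$ be the time at which $\Phi_\pm(\cdot,x)$ reaches $\pm L$. Since $k>0$ and $\partial_x\Phi_\pm>0$, we have $\partial_x(T_--T_+)>0$. The function $T_--T_+$ is negative at $-L$ and positive at $L$, so it has a unique zero $\xi(\mu)\in(-L,L)$, the \emph{turning point}. We call $\mu\in\cM_1$ \emph{balanced} if
\[
\supp\mu_-\subset[-L,\xi(\mu)]\qquad\text{and}\qquad\supp\mu_+\subset[\xi(\mu),L].
\]

\begin{lemma}\label{lem:balanced}
For every $m\in\cP(X)$,
\[
\Theta(m)=\{\mu_-(X)\mid\mu\text{ is balanced and }\mu_-+\mu_+=m\}.
\]
Each element of $\Theta(m)$ comes from exactly one equilibrium.
\end{lemma}

\begin{proof}
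Given $Q$, let $\gamma_x^\pm$ be the integral curve of $\pm k_Q$ starting at $x$ and stopped at $\pm L$. By comparison, an admissible curve from $x$ cannot reach $\pm L$ before $\gamma_x^\pm$, and it arrives at the same time only if it coincides with $\gamma_x^\pm$ until then. As above, the two arrival times agree at exactly one point $\xi_Q$. Thus $\Opt(Q)$ consists of the curves $\gamma_x^-$ with $x\le\xi_Q$ and $\gamma_x^+$ with $x\ge\xi_Q$.

An equilibrium for $m$ therefore has the form $Q=\gamma^-_\#\mu_-+\gamma^+_\#\mu_+$, where $\mu_-+\mu_+=m$ and $\mu_\pm$ are supported on the corresponding sides of $\xi_Q$. The flows of $\pm k_Q$ solve \eqref{eq:flow}. Hence $\xi_Q=\xi(\mu)$, the pair $\mu$ is balanced, and it determines $Q$. Conversely, for a balanced pair, the stopped curves of \eqref{eq:flow} define a measure $Q$ with $k_Q=k$, which is an equilibrium. Finally, a balanced pair with sum $m$ is determined by $\mu_-(X)$, since $\mu_-$ is the leftmost part of $m$ with that mass.
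\end{proof}

\begin{lemma}\label{lem:smooth}
For every $j\ge1$, the function $\xi$ extends to a function of class $\cC^j$ on an open subset of $E_j$ containing $\cM$.
\end{lemma}

\begin{proof}
By Taylor's formula, the map sending $(\Phi,\Psi)$ to the function $a(\Phi(x),\Psi(y))$ is smooth from $\cC^j(X)^2$ to the Banach algebra $\cC^j(X,\cC^j(X))$. Pairing with $\cC^j(X)^*$ in the variable $y$ is bounded and bilinear, and composition with $\kappa$ is smooth on $\cC^j(X)$. Thus \eqref{eq:flow} is a smooth differential equation in $\cC^j(X)^2$ with parameter $\mu\in E_j$. Its right-hand side is bounded on bounded sets.

For $\mu\in\cM$, each derivative $\partial_z^ik$ is bounded in terms of the mass of $\mu$, so the $\cC^j$ norm of the solution does not blow up. Fix $T>2L/\min\kappa$. The parameters for which the solution exists on $[0,T]$ form an open set containing $\cM$, on which the solution depends smoothly on $(t,\mu)$. The evaluation map $\cC^j(X)\times X\to\R$ is of class $\cC^j$, so $\Phi_\pm$ is of class $\cC^j$ in $(t,x,\mu)$. The inequalities $k>0$ and $\partial_x\Phi_\pm>0$ hold for all these parameters. The implicit function theorem then applies first to $T_\pm$ and then to $\xi$.
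\end{proof}

In particular, $\xi$ is Lipschitz on $\cM_1$ for the norm of $E_1$. For $\mu\in\cM$ and $x\in X$, put
\[
G(\mu,x)=D\xi(\mu)(\delta_x,-\delta_x).
\]
This is a difference of two one-sided derivatives within $\cM$, so it does not depend on $j$ or on the extension. For each $j$, it is the restriction of a function of class $\cC^{j-1}$ in $(\mu,x)\in E_j\times X$, defined near $\cM\times X$.

The function $G$ measures how the turning point moves when agents at $x$ switch from right to left. One would expect $G<0$, since the switch adds congestion on the left. The next result shows that the opposite sign occurs for every law satisfying (H4)--(H6). The reason is that a small group which catches up with two equal groups slows the rear one more than the front one. The two groups drift apart and both speed up. This gain is quadratic in time, whereas the direct loss is linear.

\begin{proposition}\label{prop:base}
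There is $L_0$ such that, for every $L\ge L_0$, some $\mu^*\in\cM_1$ has the following properties.
\begin{enumerate}
\item $\mu_+^*$ is supported in $(2,L)$, $\mu_-^*$ is its mirror image, and $\xi(\mu^*)=0$.
\item $\mu^*$ is the only balanced pair with sum $m^*=\mu^*_-+\mu^*_+$.
\item $G(\mu^*,0)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $r\in(0,1)$ with $\chi'(r)<0$, put
\[
U(s)=\tfrac14\bigl(\chi(s)+\chi(s+r)\bigr),\quad V=\kappa\circ U,\quad v_0=\kappa(0),\quad v_1=V(0),\quad v_2=\kappa\bigl(\tfrac12\chi(0)\bigr).
\]
Then $v_2<v_1<v_0$. By the mean value theorem, $r$ can be chosen with $\chi(r)$ arbitrarily close to $\chi(0)$, hence with $v_1$ arbitrarily close to $v_2$. We may therefore fix $r$ and $\beta$ such that
\begin{equation}\label{eq:beta}
\frac{v_0-v_2}{v_0+v_2}<\beta<\frac{v_0-v_1}{v_0}.
\end{equation}
Let $\mu_\pm^*=\frac14(\delta_{\pm\beta L}+\delta_{\pm(\beta L+r)})$. For large $L$, (a) holds by symmetry. Below, all constants, including those in $O(\cdot)$, are independent of $L$.

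\smallskip
\emph{Step 1: proof of \textup{(b)}.} Let $\mu$ be balanced with sum $m^*$, and suppose that $\xi(\mu)\ge\beta L$. Then the left half of the crowd stays in $(-\infty,-\beta L]$, so $k(t,z)\ge v_2$ for $z\ge0$. Since $k\le v_0$ everywhere, \eqref{eq:beta} gives
\[
T_+(\mu,\beta L)\le\frac{(1-\beta)L}{v_2}<\frac{(1+\beta)L}{v_0}\le T_-(\mu,\beta L).
\]
This means that $\xi(\mu)<\beta L$, a contradiction. By symmetry, $|\xi(\mu)|<\beta L$, which forces $\mu=\mu^*$.

\smallskip
\emph{Step 2: reduction of \textup{(c)} to three particles.} For small $\alpha\ge0$, put $\mu^\alpha=\mu^*+\alpha(0,\delta_0)$. By symmetry, $\xi(\mu^*+\alpha(\delta_0,0))=-\xi(\mu^\alpha)$. Thus, with derivatives taken at $\alpha=0$ and $x=0$,
\[
G(\mu^*,0)=-2\,\partial_\alpha\xi(\mu^\alpha)=2\,\frac{\partial_\alpha T_--\partial_\alpha T_+}{\partial_x(T_--T_+)}.
\]
The groups in $\mu_-^*$ never interact with the others, and those in $\mu_+^*$ do not affect $k$ on $\{z\le0\}$. The added mass can therefore only decrease $k$ there, so $\partial_\alpha T_-\ge0$. It remains to prove that $\partial_\alpha T_+<0$.

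The positions $y=(y_0,y_1,y_2)$ of the three groups moving right solve
\begin{equation}\label{eq:three}
\dot y_i=\kappa\bigl(\alpha a(y_i,y_0)+\tfrac14a(y_i,y_1)+\tfrac14a(y_i,y_2)\bigr),\qquad y(0)=(0,\beta L,\beta L+r),
\end{equation}
and $T_+$ is the time at which $y_0=L$.

\smallskip
\emph{Step 3: the motion for $\alpha=0$.} Up to the time $t_2=((1-\beta)L-r-2)/v_1$, at which $y_2=L-2$, the cutoff plays no role. We have $y_1=\beta L+v_1t$ and $y_2=y_1+r$, and the gap $s=y_1-y_0>0$ solves $\dot s=v_1-V(s)$. Since $V=v_0$ on $[1,\infty)$, the gap reaches $1$ at $t_1=(\beta L-1)/(v_0-v_1)$. By \eqref{eq:beta},
\begin{equation}\label{eq:long}
t_2-t_1=c_1L+O(1),\qquad c_1=\frac{1-\beta}{v_1}-\frac{\beta}{v_0-v_1}>0.
\end{equation}
Put $b=-\kappa'(U(0))>0$. The function $V$ is nondecreasing on $\R_+$, and $\lambda=V'(0)=-b\chi'(r)/4$ is positive. Hence $V(s)-v_1\ge cs$ on $[0,1]$ for some $c>0$, and $s(t_1+\tau)\le e^{-c\tau}$ for $0\le\tau\le t_2-t_1$.

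\smallskip
\emph{Step 4: linearization up to $t_2$.} The derivative $u=\partial_\alpha y|_{\alpha=0}$ satisfies $u(0)=0$ and, on $[0,t_2]$,
\begin{align*}
\dot u_0&=V'(s)(u_1-u_0)+\kappa'(U(s))\bigl(\chi(0)+\tfrac14\chi'(s+r)(u_2-u_1)\bigr),\\
\dot u_1&=\lambda(u_2-u_1)-b\chi(s),\\
\dot u_2&=\lambda(u_2-u_1)-b\chi(s+r).
\end{align*}
At $t_1$ we have $u_1=u_2=0$ and $u_0=O(L)$. Put $A=b(\chi(0)-\chi(r))>0$. At time $t_1+\tau$, the last two equations give $\dot u_2-\dot u_1=A+O(e^{-c\tau})$, and so
\[
u_2-u_1=A\tau+O(1),\qquad u_1=\tfrac12\lambda A\tau^2+O(1+\tau).
\]
The first equation then gives
\[
\frac{\mathrm d}{\mathrm d\tau}(u_1-u_0)=-\bigl(\lambda+O(e^{-c\tau})\bigr)(u_1-u_0)+O(1+\tau).
\]
By variation of constants, $u_1-u_0=O(L)$ on $[t_1,t_2]$. Moreover, $\dot y(t_2)=v_1(1,1,1)+O(e^{-c(t_2-t_1)})$. Consequently,
\begin{equation}\label{eq:shift}
u-\Lambda\dot y=O(L),\qquad\text{where }\Lambda=\frac{\lambda A(t_2-t_1)^2}{2v_1},
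\end{equation}
at time $t_2$.

\smallskip
\emph{Step 5: the passage through the exit.} Since $y_0(t_2)\ge L-4$, we have $T_+-t_2=O(1)$. System \eqref{eq:three} is autonomous, and its right-hand side has derivatives bounded independently of $L$. Thus $\dot y$ and $u$ solve the same linear system with bounded coefficients, with an additional bounded source in the case of $u$. By Gr\"onwall's inequality, \eqref{eq:shift} still holds at $T_+$. Since $\dot y_0\ge v_2$,
\[
\partial_\alpha T_+=-\frac{u_0(T_+)}{\dot y_0(T_+)}=-\Lambda+O(L).
\]
By \eqref{eq:long}, $\Lambda$ is of order $L^2$, so this is negative for large $L$.
\end{proof}

We now use the sign of $G$ to prescribe the equation satisfied by equilibria. Put $I=[-3,3]$ and
\[
\mathcal H=\{h\in\cC^\infty(I)\mid h'\ge-1,\text{ and }h(s)=s\text{ for }|s|\ge2\}.
\]
Every $h\in\mathcal H$ satisfies $|h|\le6$.

\begin{proposition}\label{prop:realize}
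For every $L\ge L_0$, there are $\eps>0$ and probability densities $m^h\in\cC_c^\infty((-L,L))$, $h\in\mathcal H$, such that
\[
\Theta(m^h)=\tfrac12+\eps\,h^{-1}(0).
\]
On each subset of $\mathcal H$ that is bounded in every $\cC^n$ norm, there are constants $C_n$ such that $\|m^h-m^{\tilde h}\|_{\cC^n}\le C_n\|h-\tilde h\|_{\cC^{n+1}}$ for all $n$.
\end{proposition}

\begin{proof}
Now $L$ is fixed, and constants may depend on it. All smallness conditions on $\eps$ below are independent of $h$.

\smallskip
\emph{Step 1: construction.} Fix an even $\rho\in\cC_c^\infty((-3,3))$ with $0\le\rho\le1$ and $\rho=1$ on $[-2,2]$. Obtain $\sigma_\pm$ from $\mu^*_\pm$ by convolution with an even smooth probability density supported in $[-\eps,\eps]$, followed by multiplication by $1-\eps\int\rho$. We place the missing mass near the origin. For $q\in\cC^0(I,[-1,1])$ and $s\in I$, define
\[
\mu[q,s]=\left(\sigma_-+\eps\int_{-3}^s\delta_{q(u)}\rho(u)\dd u,\ \ \sigma_++\eps\int_s^3\delta_{q(u)}\rho(u)\dd u\right)\in\cM_1.
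\]
Then
\begin{equation}\label{eq:small}
\|\mu[q,s]-\mu^*\|_{E_1}\le C\eps,\qquad\|\mu[q,s]-\mu[\tilde q,s]\|_{E_1}\le C\eps\|q-\tilde q\|_{\cC^0}.
\end{equation}
Put $c_0=\frac13G(\mu^*,0)>0$, and consider the equation
\begin{equation}\label{eq:fixed}
q(s)=\xi(\mu[q,s])+c_0\eps h(s),\qquad s\in I.
\end{equation}
Recall that $\xi$ is Lipschitz on $\cM_1$ and $\xi(\mu^*)=0$. By \eqref{eq:small}, for small $\eps$ the right-hand side defines a $\frac12$-contraction of $\cC^0(I,[-1,1])$. Its fixed point $q$ satisfies $|q|\le C\eps$, and $h\mapsto q$ is Lipschitz for the $\cC^0$ norm.

The curve $s\mapsto\mu[q,s]$ is of class $\cC^1$ in $E_1$. Differentiating it, and then \eqref{eq:fixed}, gives
\begin{equation}\label{eq:ode}
\partial_s\mu[q,s]=\eps\rho(s)(\delta_{q(s)},-\delta_{q(s)}),\qquad q'(s)=\eps\rho(s)G(\mu[q,s],q(s))+c_0\eps h'(s).
\end{equation}
For small $\eps$, continuity gives $G(\mu[q,s],q(s))\ge2c_0$. On $[-2,2]$ we have $\rho=1$ and $h'\ge-1$, and elsewhere $h'=1$. Hence $q'\ge c_0\eps$ on $I$. Define
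\[
m^h=\sigma_-+\sigma_++\eps\,q_\#(\rho\dd s).
\]

\smallskip
\emph{Step 2: the equilibria.} Balanced pairs form a closed subset of the compact set $\cM_1$, because $\xi$ is continuous. As $\eps\to0$, we have $m^h\to m^*$ uniformly in $h$. By Proposition~\ref{prop:base}(b), all balanced pairs with sum $m^h$ therefore tend to $\mu^*$, uniformly in $h$. Fix $\eps$ so small that they all satisfy $|\xi(\mu)|<1$ and that $\sigma_\pm$ are supported in $\{1<|x|<L\}$.

Let $\mu$ be such a pair, and let $q(s)$ be the point of $q(I)$ nearest to $\xi(\mu)$. Since $q$ is strictly increasing, $\mu=\mu[q,s]$, and \eqref{eq:fixed} gives
\[
q(s)-\xi(\mu)=c_0\eps h(s).
\]
If $\xi(\mu)\notin q(I)$, then $s=\pm3$ and the two sides have opposite signs. Thus $\xi(\mu)=q(s)$ and $h(s)=0$. Conversely, if $h(s)=0$, then \eqref{eq:fixed} shows that $\mu[q,s]$ is balanced. Zeros of $h$ lie in $(-2,2)$, where the first component of $\mu[q,s]$ has mass $\frac12+\eps s$. Lemma~\ref{lem:balanced} now gives the formula for $\Theta(m^h)$.

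\smallskip
\emph{Step 3: regularity.} Regard \eqref{eq:ode} as a differential equation in $E_j\times\R$, with right-hand side of class $\cC^{j-1}$. Since $j$ is arbitrary, $q$ is smooth. Taking $j=n+2$ and differentiating the second equation $n$ times, with the help of the first, we obtain
\[
q^{(n+1)}(s)=G_n\bigl(s,\mu[q,s],q(s),\dots,q^{(n)}(s)\bigr)+c_0\eps h^{(n+1)}(s),
\]
where $G_n$ is of class $\cC^1$ and independent of $h$. It is bounded and Lipschitz on each compact convex set $I\times\cM_1\times[-1,1]\times[-R,R]^n$. Restrict $h$ to a subset of $\mathcal H$ as in the statement. By \eqref{eq:small} and induction on $n$, the map $h\mapsto q$ is then bounded and Lipschitz for every $\cC^n$ norm.

The measure $q_\#(\rho\dd s)$ has the smooth density $f=(\rho/q')\circ q^{-1}$, extended by zero, and
\[
f^{(n)}\circ q=\Bigl(\frac1{q'}\frac{\mathrm d}{\mathrm ds}\Bigr)^n\frac\rho{q'}.
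\]
Since $q'\ge c_0\eps$, these functions are uniformly bounded for each $n$. If $\tilde q$ and $\tilde f$ correspond to $\tilde h$, then on $q(I)$ we have
\[
|f^{(n)}-\tilde f^{(n)}|\le\|f^{(n)}\circ q-\tilde f^{(n)}\circ\tilde q\|_{\cC^0}+\|\tilde f^{(n+1)}\|_{\cC^0}\|q-\tilde q\|_{\cC^0}\le C_n\|h-\tilde h\|_{\cC^{n+1}}.
\]
The same bound holds on $\tilde q(I)$ by symmetry, and both densities vanish elsewhere.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Restrictions valid in every game}

Our first result strengthens the upper semicontinuity theorem of \cite{M}, under the same assumptions.

\begin{theorem}\label{thm:wind}
Consider a game satisfying \textup{(H1)--(H3)} and a continuous path $(m^p)_{p\in[0,1]}$ in $\cP(X)$. The graphs of $p\mapsto\Eq(m^p)$ and $p\mapsto\Lim(m^p)$ are compact and carry winding numbers. In particular, each contains a connected branch.
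\end{theorem}

\begin{proof}
The path is tight, so $\alpha(R)=\inf_pm^p(\overline B(\mathbf0,R))$ tends to $1$ as $R\to\infty$. The set
\[
\mathfrak Q=\{Q\in\cP(\cC_X)\mid Q(\mathcal K_R)\ge\alpha(R)\text{ for all }R>0\}
\]
is convex, closed, and tight, hence compact. It embeds affinely and homeomorphically in $\ell^2$ by $Q\mapsto(2^{-i}\int f_i\dd Q)_i$, where $(f_i)$ is a sequence of continuous functions, bounded by $1$, that separates measures. Put
\[
\cB(p,Q)=\{\widetilde Q\in\cP(\cC_X)\mid{e_0}_\#\widetilde Q=m^p,\ \widetilde Q(\Opt(Q))=1\}.
\]
By Proposition~\ref{prop:M}(a) and (b), this convex set is nonempty and contained in $\mathfrak Q$.

Suppose that $(p_n,Q_n,\widetilde Q_n)\to(p,Q,\widetilde Q)$ with $\widetilde Q_n\in\cB(p_n,Q_n)$. Then ${e_0}_\#\widetilde Q=m^p$. Every curve in $\supp\widetilde Q$ is a limit of curves in $\supp\widetilde Q_n\subset\Opt(Q_n)$, so it lies in $\Opt(Q)$. Thus $\cB$ has closed graph. Its fixed-point set is the graph of $p\mapsto\Eq(m^p)$, to which Lemma~\ref{lem:fix} applies. The remaining assertions follow from Proposition~\ref{prop:M}(c) and Remark~\ref{rem:wind}.
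\end{proof}

\begin{corollary}\label{cor:separating}
Assume \textup{(H1)--(H3)} and let $f\colon\cP(\Gamma)\to\R$ be continuous. Then $m\mapsto f(\Lim(m))$ is separating on $\cP(X)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:M}(c), the complement $O$ of the graph is open. Its path components are open too, since $\cP(X)\times\R$ has a base of convex open sets. Let $U_-$ be the union of the path components that contain a point $(m,y)$ with $y<\min f(\Lim(m))$, and put $U_+=O\setminus U_-$. It suffices to show that $U_-$ contains no point with $y>\max f(\Lim(m))$.

Otherwise, there is a path $(m^p,y_p)$ in $O$ with $y_0<\min f(\Lim(m^0))$ and $y_1>\max f(\Lim(m^1))$. On the graph of $p\mapsto\Lim(m^p)$, the indicator function of $\{(p,\nu)\mid f(\nu)<y_p\}$ is then continuous. It equals $0$ for $p=0$ and $1$ for $p=1$, contrary to Theorem~\ref{thm:wind} and Remark~\ref{rem:wind}.
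\end{proof}

\subsection{Paths of initial distributions with finitely many exits}

When $\Gamma$ has $N$ points, we identify $\cP(\Gamma)$ with the standard simplex $\Delta_N\subset\R^N$. The conclusion of Theorem~\ref{thm:wind} about $\Lim$ then cannot be improved.

\begin{theorem}\label{thm:paths}
Let $N\ge2$ and $S\subset[0,1]\times\Delta_N$. The following are equivalent.
\begin{enumerate}
\item $S$ is the graph of $p\mapsto\Lim(m^p)$ for some game with $N$ exits satisfying \textup{(H1)--(H3)} and some continuous path $(m^p)$.
\item $S$ is compact and carries a winding number.
\end{enumerate}
In \textup{(a)}, one can take $g=0$, a finite network $X$ depending only on $N$, and $m^p=(1-p)\delta_{o_0}+p\delta_{o_1}$ for two fixed vertices $o_0,o_1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:wind} shows that (a) implies (b). Assume (b), and let $h$ be given by Lemma~\ref{lem:field}.

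The vertices of $X$ are two sources $o_0,o_1$ and the exits $1,\dots,N$. For each $(l,e,j)\in\{0,1\}\times\{-1,1\}^N\times\{1,\dots,N\}$, join $o_l$ to $j$ by an edge of length $1$, with coordinate $y\in[0,1]$ measured from $o_l$. Give $X$ its path metric. For nonnegative edge weights $w$ with sum at most $1$, put
\begin{gather*}
p(w)=\sum_{l,e,j}l\,w_{lej},\qquad x(w)=2\sum_{l,e,j}e\,w_{lej},\qquad\nu_j(w)=\sum_{l,e}w_{lej},\\
c_{ej}(w)=-e\cdot h(p(w),x(w))+x_j(w)-\nu_j(w).
\end{gather*}
Choose Lipschitz functions $b_0,b_1\colon[0,1]\to[0,1]$ such that $b_0$ is nonzero and supported in $[\frac14,\frac38]$, while $b_1$ equals $1$ on $[\frac14,\frac12]$ and vanishes at $0$ and $1$. Let $\psi\colon\R\to(0,1)$ be continuous and strictly increasing. For $m\in\cP(X)$, let $w_{lej}(m)$ be the integral of $b_1$ against $m$ on the edge $(l,e,j)$. On that edge, define
\[
K(m,y)=1+b_0(y)\,\psi\bigl(c_{ej}(w(m))\bigr).
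\]
With $g=0$, this game satisfies (H1)--(H3).

To reach an exit, a curve starting at a source must cross an entire edge. Since the speed does not depend on $l$, the comparison principle shows that, for any $Q$, an optimal curve from a source follows one edge at full speed from time $0$. All such full-speed curves reach $y=\frac14$ at time $\frac14$. They lie in $[\frac14,\frac12]$ during the time interval $[\frac14,\frac38]$, and they meet the support of $b_0$ only during that interval. If $Q$ is carried by these curves and gives them weights $w$, then $w({e_t}_\#Q)=w$ throughout the interval. The curves therefore solve
\[
\dot y=1+b_0(y)\psi(c_{ej}(w)).
\]
Conversely, for any probability vector $w$, these equations define such a $Q$. The travel time is a strictly decreasing function of $c_{ej}(w)$. Hence equilibria for $m^p$ correspond exactly to probability vectors $w$ with $p(w)=p$ that charge only maximizers of $c_{ej}(w)$. The exit distribution is $\nu(w)$.

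Let $w$ be such a vector, and write $x=x(w)$ and $\nu=\nu(w)$. Since $c_{ej}$ is the sum of a function of $e$ and a function of $j$, each is maximized separately. Thus $x$ minimizes $z\mapsto z\cdot h(p,x)$ on $[-2,2]^N$. If $h(p,x)\ne0$, then $x$ is on the boundary of this cube and $x\cdot h(p,x)<0$, contrary to Lemma~\ref{lem:field}. So $(p,x)\in S$, and in particular $x\in\Delta_N$. Next, $\nu$ charges only maximizers of $x_j-\nu_j$. If this maximum were positive, the sum of the $x_j$ over the support of $\nu$ would exceed $1$. Hence $\nu=x$, and $(p,\nu)\in S$.

Conversely, given $(p,x)\in S$, choose a product probability vector $w$ with $p(w)=p$ and $x(w)=\nu(w)=x$. All the $c_{ej}(w)$ vanish, so $w$ defines an equilibrium with exit distribution $x$.
\end{proof}

The winding number cannot be replaced by the existence of a connected branch. To show this, we use the dyadic solenoid, a classical source of counterexamples in \v Cech homology.

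\begin{proposition}\label{prop:solenoid}
There is an upper semicontinuous map $[0,1]\rightrightarrows\Delta_3$, with nonempty compact values and connected graph, that is not of the form $p\mapsto\Lim(m^p)$ for any game with three exits satisfying \textup{(H1)--(H3)} and any continuous path $(m^p)$.
\end{proposition}

\begin{proof}
Let $Z=\{(z_n)_{n\ge0}\in(\R/\Z)^{\mathbb N}\mid z_n=2z_{n+1}\}$. Embed this compact connected space in the interior of the three-dimensional set $[0,1]\times\Delta_3$ in the usual way, as an intersection of nested solid tori with angular coordinate $z_0$. Each meridian disc meets $Z$ in a Cantor set, all of whose points are accessible by arcs from its complement in the disc. The points $z^0=(0)_n$ and $z^1=((-1)^n/3)_n$ lie in different discs. We can therefore choose disjoint arcs $J_i$ from $z^i$ to $\{i\}\times\Delta_3$, for $i=0,1$, that meet $Z\cup(\{0,1\}\times\Delta_3)$ only at their endpoints. The set $S=J_0\cup Z\cup J_1$ is compact and connected and projects onto $[0,1]$. By Theorem~\ref{thm:wind}, it suffices to show that it carries no winding number.

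Suppose that it does. Let $u\colon S\to[0,1]$ vanish on $J_0\cup Z$ and increase continuously from $0$ to $1$ along $J_1$. Since $p-u$ vanishes on $S_\partial$, we have $\wind(u\bmod1)=1$. Define $\phi_n\in\cA(S)$ to be $0$ on $J_0$, $z_n$ on $Z$, and $(-1)^n(1-u)/3\bmod1$ on $J_1$. Then
\[
2\phi_{n+1}-\phi_n=(-1)^nu\bmod1.
\]
The integers $d_n=3\wind(\phi_n)+(-1)^n$ thus satisfy $d_n=2d_{n+1}$ for all $n$. This forces $d_0=0$, whereas $d_0\equiv1\pmod3$.
\end{proof}

\subsection{Families of initial densities in a corridor}

The function $K$ in Theorem~\ref{thm:paths} is built from $S$. For real-valued statistics, a single game with a given congestion law already displays every possible behavior, for any number of parameters.

\begin{theorem}\label{thm:corridor}
Assume \textup{(H4)--(H6)}. There is $L_0$ such that, for every $L\ge L_0$, some $\eps>0$ has the following property. For every compact metric space $P$ and every $\Sigma\colon P\rightrightarrows[-1,1]$, the following are equivalent.
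\begin{enumerate}
\item There are a game satisfying \textup{(H1)--(H3)}, a continuous family $(m^p)_{p\in P}$ of initial distributions, and a continuous $f\colon\cP(\Gamma)\to\R$ such that $\Sigma(p)=f(\Lim(m^p))$ for all $p$.
\item $\Sigma$ is separating.
\item There are probability densities $m^p\in\cC_c^\infty((-L,L))$, with $p\mapsto m^p$ Lipschitz continuous for every $\cC^n$ norm, such that the corridor game \eqref{eq:corridor} satisfies
\[
\Theta(m^p)=\tfrac12+\eps\,\Sigma(p)\qquad\text{for all }p\in P.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L_0$ and $\eps$ from Propositions~\ref{prop:base} and~\ref{prop:realize}. Statement (c) implies (a), with $f(\nu)=(\nu(\{-L\})-\frac12)/\eps$. Statement (a) implies (b), by pulling back the open sets of Corollary~\ref{cor:separating}.

Assume (b). Since half-lines are connected, $P\times(1,\infty)\subset U_+$ and $P\times(-\infty,-1)\subset U_-$. Write $U_+$ and $U_-$ as countable unions of products $B_P(p_i,r_i)\times J_i$, where the $J_i$ are bounded open intervals. Choose smooth functions $b_i\ge0$ that are positive exactly on $J_i$, and put
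\[
F(p,s)=\sum_i\pm c_i\max\{r_i-\mathbf d_P(p,p_i),0\}\,b_i(s),
\]
where the sign is that of the set $U_\pm$ containing the $i$-th product. If the constants $c_i>0$ decrease fast enough, every $\partial_s^nF$ is bounded and Lipschitz in $p$, uniformly in $s$. The function $F$ is positive on $U_+$, negative on $U_-$, and zero on the graph of $\Sigma$.

Let $h_*\in\mathcal H$ be nondecreasing with zero set $[-1,1]$. Let $\zeta\ge0$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For small $c>0$, all the functions $h_p=h_*+c\,\zeta F(p,\cdot)$ lie in $\mathcal H$. For $|s|>1$ we have $s\,h_p(s)>0$, and for $|s|\le1$ we have $h_p(s)=cF(p,s)$. Thus $h_p^{-1}(0)=\Sigma(p)$. The family $(h_p)$ is bounded and Lipschitz in every $\cC^n$ norm, so Proposition~\ref{prop:realize} gives (c) with $m^p=m^{h_p}$.
\end{proof}

For example, one can take as $P$ the set of all initial distributions of another game with two exits on a compact space, satisfying (H1)--(H3). The corridor then reproduces the entire map $\Lim$ of that game, up to a change of scale. We conclude with the consequences for stability.

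\begin{corollary}\label{cor:unstable}
Assume \textup{(H4)--(H6)} and consider the corridor game with $L$ and $\eps$ as in Theorem~\ref{thm:corridor}. Each of the following holds for some path $(m^p)_{p\in[0,1]}$ of smooth densities that is Lipschitz continuous in every $\cC^n$ norm.
\begin{enumerate}
\item Given a continuous $\vartheta\colon[0,1]\to[-1,1]$, each $m^p$ has exactly one equilibrium, and the fraction leaving on the left is $\theta_p=\frac12+\eps\vartheta(p)$.
\item Given a continuous strictly increasing $\omega\colon\R_+\to\R_+$ with $\omega(0)=0$, each $m^p$ has exactly one equilibrium and, for every $n$,
\[
\lim_{p\to0^+}\frac{|\theta_p-\theta_0|}{\omega(\|m^p-m^0\|_{\cC^n})}=+\infty.
\]
\item The map $p\mapsto\Lim(m^p)$ has no continuous selection on any interval of positive length.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:corridor} to $\Sigma(p)=\{\vartheta(p)\}$. Uniqueness follows from Lemma~\ref{lem:balanced}. For (b), take $\vartheta(p)=\min\{1,\omega(\sqrt p)^{1/2}\}$ and note that $\|m^p-m^0\|_{\cC^n}\le C_np\le\sqrt p$ for small $p$.

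For (c), let $W\colon[-1,1]\to[0,1]$ be continuous and monotone on no interval, with $W(-1)=0$ and $W(1)=1$. Extend it continuously to $\R$ with slope $1$. The map $\Sigma(p)=W^{-1}(p)\subset[-1,1]$ is separating, with $U_\pm=\{(p,s)\mid\pm(W(s)-p)>0\}$. A continuous selection of $\Sigma$ on an interval would be injective, hence strictly monotone. Its inverse would be a monotone restriction of $W$ to an interval, a contradiction.
\end{proof}

\begin{remark}
Section~\ref{sec:corridor} applies without change to the symmetric kernel
\[
a(x,y)=\eta(L-|x|)\,\chi(x-y)\,\eta(L-|y|).
\]
Indeed, it uses only that $a$ is smooth with derivatives bounded independently of $L$, is invariant under $(x,y)\mapsto(-x,-y)$, vanishes for $|y|\ge L$, and satisfies $0\le a(x,y)\le\chi(x-y)$, with equality on the right when $|x|,|y|\le L-1$. If $\chi$ is also positive definite and $\kappa(s)=1/(1+s)$ on $\R_+$, then the time cost per unit length, $1/K$, is monotone in the sense of Lasry and Lions. This monotonicity therefore restores no modulus of continuity.
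\end{remark}

\begin{remark}
The results have two limitations. In Theorem~\ref{thm:corridor}, the corridor is long and $\eps$ is small, and we give no lower bound on $\eps$. With three or more exits, the full exit distribution is characterized only along paths, and only within the general class (H1)--(H3). We do not know which graphs occur in that case for a fixed law of the form \eqref{eq:K}.
\end{remark}

\end{document}
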